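# Matroid Matching under Bounded Nullity Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matching problem in a 2-polymatroid $f$ generalizes both graph matching and matroid intersection. It is intractable in the rank oracle model, but Bérczi, Király, Yamaguchi and Yokoi solved it in that model when $f$ is the sum of two matroid rank functions. Their algorithm needs only the ranks of sets that are almost matchings.

We ask whether such local information suffices beyond matroid intersection. We consider the oracle that reports the nullity $2|X|-f(X)$ of a set $X$ if it is at most $d$, and otherwise says only that it is larger. For $d=3$, we give a deterministic polynomial-time algorithm for finding a maximum-cardinality matching in any linear or algebraic 2-polymatroid. In particular, unweighted matroid parity in algebraic matroids is solvable in polynomial time with an independence oracle. For $d=0$, the counterpart of the common independence oracle, we show that exponentially many queries are needed already for graphic matroids.

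**Keywords:** Matroid matching, Tractability, Algebraic matroid, Bounded nullity oracle, Membership oracle

## 1 Introduction

A *2-polymatroid* is a monotone submodular function $f\colon 2^E\to\mathbb Z$ with $f(\emptyset)=0$ and $f(\{e\})\le 2$ for each $e\in E$. A set $X$ is a *matching* if $f(X)=2|X|$. Finding a largest matching is equivalent to Lawler's matroid parity problem [9], and it needs exponentially many evaluations of $f$ in general [8, 12]. We call $f$ *linear* if $f(X)$ is the dimension spanned by subspaces assigned to the elements of $X$. We call it *algebraic* if $f(X)$ is the transcendence degree of finite sets of field elements assigned to them.

For the linear case, Lovász [11, 12] gave a min-max theorem and a polynomial-time algorithm. His algorithm and its successors [5, 7, 15] compute with a representing matrix. The min-max theorem was extended to algebraic matroids by Dress and Lovász [4] and to pseudomodular matroids by Hochstättler and Kern [6]. Iwata and Kobayashi [7] point to the lack of a compact representation as the obstacle to an algorithm for these classes. In another direction, Makai, Pap and Szabó [13] gave an algorithm for polymatroids without nontrivial double circuits.

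Bérczi, Király, Yamaguchi and Yokoi [2] showed that an oracle for $f$ suffices, even with weights, when $f=r_1+r_2$ for two matroid rank functions. The related minimum rank oracle was settled in [1, 14]. The algorithm of [2] uses very little of its oracle. Define the *nullity* of $X$ by
$$\eta(X)=2|X|-f(X).$$
The list of queries in [2, Section 5.3] shows that the algorithm only asks whether a nullity equals $0$, $1$ or $2$.

This suggests a family of restricted oracles. The oracle $\mathrm{Null}_d$ returns $\eta(X)$ if $\eta(X)\le d$, and *"Large"* otherwise. Thus $\mathrm{Null}_0$ is a membership oracle for matchings. For $f=r_1+r_2$ it is the common independence oracle of [2].

**Our results.** We ask whether $\mathrm{Null}_d$, for a constant $d$, suffices to solve matroid matching in the linear and algebraic cases. These oracles do not even determine $f$ (Theorem 3.1). Nevertheless, the answer is positive.

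**Theorem 1.1.** *There is a deterministic polynomial-time algorithm that, given the oracle $\mathrm{Null}_3$ of a linear or algebraic 2-polymatroid, finds a matching of maximum cardinality.*

The algorithm receives neither a representation nor the field. An independence oracle of a matroid yields its rank function, so the obstacle mentioned in [7] can be bypassed for algebraic matroids.

**Corollary 1.2.** *The unweighted matroid parity problem can be solved in polynomial time for algebraic matroids, in any characteristic, given by an independence oracle.*

Some information on dependent sets is necessary.

**Theorem 1.3.** *For even $n\ge4$, every randomized algorithm that finds a maximum matching with probability at least $1/2$ using only $\mathrm{Null}_0$ needs $2^{n/2-1}-1$ queries in the worst case on $n$ elements. This holds even when the elements are pairs of edges in a graphic matroid.*

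Our algorithm maintains a laminar family of sets and treats them as blossoms, although it cannot verify that they behave like blossoms. When one of them fails to supply a required matching, the failure proves that it can be made smaller. The dual solution is never computed and appears only in the analysis.

Several ingredients come from earlier work. The dual solutions, and the idea of storing matchings as long as the intersection of their spans decreases, are due to Lovász [11, 12]. Orlin and Vande Vate [15] treat the classes of a dual solution as single elements of a matroid intersection problem. Our search keeps actual independent sets in place of an exchangeability graph, as in [2]. Lemma 2.3(b) is a form of the double circuit argument of [4, 6].

**Organization.** Section 2 collects facts on flats and dual solutions, and Section 3 compares the oracles. Theorem 1.1 is proved in Section 4 and Theorem 1.3 in Section 5.

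## 2 Preliminaries

Let $n=|E|$. Elements of rank less than two lie in no matching, so we discard them. We regard the remaining elements as **lines**, that is, as flats of rank two in a possibly infinite matroid of finite rank with rank function $r$.

The join of flats is written $F+K$, the flat of rank zero is $0$, and $r(F\mid K)=r(F+K)-r(K)$. In joins, ranks and inclusions into flats, a set of lines or a single matroid element stands for the flat it spans. In particular, $f(X)=r(X)$.

We use only the following two properties of the matroid.

- **(P)** For all flats $F,K$, there is a least flat $K[F]\subseteq K$ with $r(F\mid K[F])=r(F\mid K)$.
- **(G)** No flat is the union of finitely many proper subflats.

Property (P) is pseudomodularity [3]. In a vector space it holds with $K[F]=K\cap F$. Dress and Lovász [4] proved it for the algebraic matroid on an algebraically closed field of finite transcendence degree over an algebraically closed subfield; see also [3]. After passing to algebraic closures, every linear or algebraic 2-polymatroid lies in one of these matroids. Their flats are vector spaces over an infinite field, so (G) holds as well.

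**Lemma 2.1.** *Let $K\subseteq K'$ and $r(F\mid K)=r(F\mid K')$. Then*

(a) *$r(F'\mid K)=r(F'\mid K')$ for every flat $F'\subseteq K+F$;*

(b) *$K'\cap(K+F)=K$;*

(c) *$K[F]=K'[F]$.*

*Proof.* In $r(F\mid K)=r(F'\mid K)+r(F\mid K+F')$, neither term increases when $K$ is replaced by $K'$. This gives (a), and (b) follows by taking $F'=K'\cap(K+F)$. Part (c) holds because $K'[F]\subseteq K$. ∎

Sets $Y_1,\dots,Y_h$ are **independent over $K$** if $r(\sum_iY_i\mid K)=\sum_i r(Y_i\mid K)$. In this case the **support** of a flat $W\subseteq K+\sum_iY_i$ is the set of indices $i$ with $W\not\subseteq K+\sum_{j\ne i}Y_j$. Lemma 2.1(b) has two consequences.

- The flat $W$ is contained in the join of $K$ and the sets indexed by its support.
- The support does not change if the $Y_i$ are replaced by subsets that, together with $K$, still span $W$.

For a flat $C$, put $\eta_C(X)=2|X|-r(X\mid C)$, and call $X$ a **matching over $C$** if $\eta_C(X)=0$. The function $\eta_C$ is monotone and supermodular. A set of nullity one becomes a matching after deleting a suitable line: order its lines and delete the one that raises the rank by only one.

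A **cover** of $S\subseteq E$ over $C$ is a pair $(K,\mathcal P)$, where $K\supseteq C$ is a flat and $\mathcal P$ is a partition of $S$. With $k=r(K\mid C)$ and $m_P=r(P\mid K)$, its **value** is
$$k+\sum_{P\in\mathcal P}\lfloor m_P/2\rfloor .$$
A class $P$ is **odd** or **even** according to the parity of $m_P$. It is **saturated** by a matching $X\subseteq S$ over $C$ if $2|X\cap P|>m_P$. We call $X$ **full** if it saturates $k$ classes.

**Lemma 2.2.** *The size of $X$ is at most the value of the cover. If equality holds, then $X$ is full and $|X\cap P|=\lfloor m_P/2\rfloor$ for every unsaturated class $P$. Every full matching $X$ has the following properties.*

(a) *Saturated classes satisfy $2|X\cap P|=m_P+1$ and lie in $C+X$. The sets $X\cap P$ are independent over $K$, with $r(X\cap P\mid K)=\min\{2|X\cap P|,m_P\}$.*

(b) *If $X'$ is the part of $X$ in $h$ of the saturated classes, then $r(K\mid C+X')\le k-h$.*

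(c) *If $|X\cap P|\ge\lfloor m_P/2\rfloor$ and $P\not\subseteq C+X$, then $K\subseteq C+(X\setminus P)$ and*
$$r(P\mid C+(X\setminus P))=m_P=2|X\cap P|+1 .$$

*Proof.* Put $\varepsilon_P=2|X\cap P|-m_P$. Let $X'$ be the part of $X$ in a set $I$ of saturated classes. From $2|X'|+r(K\mid C+X')=k+r(X'\mid K)$ we obtain
$$\sum_{P\in I}\varepsilon_P+r(K\mid C+X')\le k .$$
For saturated $P$ we have $|X\cap P|-\lfloor m_P/2\rfloor=\lceil\varepsilon_P/2\rceil\le\varepsilon_P$, with equality only if $\varepsilon_P=1$. This proves the first two assertions and (b).

If $X$ is full, then $\varepsilon_P=1$ for all saturated $P$, and $K\subseteq C+X$. Hence
$$r(X\mid K)=2|X|-k=\sum_P\min\{2|X\cap P|,m_P\},$$
which gives (a). In (c), the class $P$ is unsaturated by (a), so $K\subseteq C+(X\setminus P)$ by (b). Thus
$$2|X\cap P|+1\le r(P\mid C+(X\setminus P))\le m_P\le 2|X\cap P|+1. \qquad ∎$$

We often bound the value of a cover term by term and arrive at the size of a matching. By Lemma 2.2, each of the bounds is then attained. We refer to this argument as **tightness**.

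A set $G$ with $\eta_K(G)=1$ is **critical over $K$** if every $G-g$ with $g\in G$ is a matching over $K$ and $\bigcap_{g\in G}(K+(G-g))=K$.

**Lemma 2.3.** *Let $\eta_K(G)=1$.*

(a) *If $K\subseteq K'$ and $\eta_{K'}(G)=1$, then $G$ is critical over $K$ if and only if it is critical over $K'$.*

(b) *If $G$ is not critical over $K$, then it has a cover $(K',\mathcal Q)$ over $K$ of value $|G|-1$ such that $|\mathcal Q|\ge2$ and $\lfloor r(G'\mid K')/2\rfloor\ge|G'|-1$ for all $G'\in\mathcal Q$.*

*Proof.* (a) The same subsets of $G$ are matchings over $K$ and over $K'$ by Lemma 2.1(a). The "if" part follows from Lemma 2.1(b).

For the converse, let $F=\bigcap_g(K'+(G-g))$ and $\rho=r(K'\mid K)=r(K'\mid K+G)$. For every $g$,
$$r(F\mid K+(G-g))\le\rho\le r(F\mid K+G),$$
so equality holds throughout. Thus $(K+G)[F]$ lies in every $K+(G-g)$, and hence in $K$. It follows that $r(F\mid K)=\rho$, so $F=K'$.

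(b) If some $G-g$ is not a matching over $K$, take $(K,\{G-g,\{g\}\})$. Otherwise some element $q\notin K$ lies in every $K+(G-g)$. Over $K_1=K+q$, the set $G$ has nullity two and each $G-g$ has nullity one.

By supermodularity, each $G-g$ contains a unique minimal set of positive nullity over $K_1$. Let $D_1,\dots,D_h$ be the distinct sets obtained. Their complements $G_j=G\setminus D_j$ partition $G$, and $h\ge2$. Put $F_j=K_1+D_j$ and $K'=\bigcap_jF_j$. For $l\ne j$, the set $D_j\cap D_l$ is a matching over $K_1$, so
$$r(G_j\mid K_1+(D_j\cap D_l))=2|G_j|-1=r(G_j\mid F_j).$$
Thus $F_j[G_j]\subseteq K'$, and $r(G_j\mid K')\le2|G_j|-1$.

The flat $F_j$ has corank $2|G_j|-1$ in $K_1+G$. For $j\ge2$, the flat $F_1\cap\dots\cap F_{j-1}$ contains $G_j$, so its join with $F_j$ is $K_1+G$. Repeated use of submodularity gives
$$r(K'\mid K_1)\le 2|G|-2-\sum_j(2|G_j|-1)=h-2 .$$
Hence $(K',\{G_1,\dots,G_h\})$ has value at most $(h-1)+\sum_j(|G_j|-1)=|G|-1$ over $K$. Tightness completes the proof. ∎

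## 3 Relations between the Oracles

The rank oracle simulates $\mathrm{Null}_{d+1}$, which in turn simulates $\mathrm{Null}_d$. These simulations cannot be reversed.

**Theorem 3.1.** *For every $d\ge0$, the answers of $\mathrm{Null}_d$ do not determine those of $\mathrm{Null}_{d+1}$, even for linear 2-polymatroids.*

*Proof.* Let $n=d+2$. For $\rho\in\{d+1,d+2\}$, put $f_\rho(X)=1+\min\{|X|,\rho\}$ for nonempty $X$. This function is represented by $n$ generic lines through a common point in $\mathbb R^{\rho+1}$. The two functions agree on all proper subsets of $E$. The nullity of $E$ is $d+2$ for one and $d+1$ for the other. ∎

## 4 Matroid Matching under Bounded Nullity Oracle

Fix a matching $M_0$ of size $\nu$. It suffices to find a matching of size $\nu+1$, or to conclude that none exists, in polynomial time. We describe the algorithm in terms of flats and explain the oracle calls in Section 4.5.

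### 4.1 Blossoms and Tests

The algorithm adds lines $y_1,\dots,y_t\notin M_0$ one at a time. Put $S_s=M_0\cup\{y_1,\dots,y_s\}$. With each $y_s$ it keeps a set $T_s$, called a **blossom**, and a matching $M_s$. The following invariants hold for each $s\le t$.

- **(I1)** $y_s\in T_s\subseteq S_s$, and each earlier blossom is contained in $T_s$ or disjoint from it.
- **(I2)** $M_s\subseteq S_{s-1}$ is a matching of size $\nu$ that does not span $y_s$.
- **(I3)** $S_s$ has a cover over $0$ of value $\nu$ in which each maximal set among $T_1,\dots,T_s$ is a class.

Invariant (I3) also holds for $s=0$, with $K=0$ and singleton classes.

A **node** is a blossom or a one-element subset of $M_0$. Let $\mathcal J_s$ be the partition of $S_s$ into the maximal sets among $T_1,\dots,T_s$ and the remaining singletons. For $T=T_s$, the nodes of $\mathcal J_{s-1}$ contained in $T$ form a partition $\mathcal J_T$ of $T-y_s$. Let $N_T$ be the flat spanned by $M_s\setminus T$, and put
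$$M_T=M_s\cap T,\qquad \nu_T=|M_T|,\qquad K_T=N_T[T].$$

A flat $N$ is **neutral** for $T$ if $K_T\subseteq N$ and $r(T\mid N)=2\nu_T+1$.

Let $\mathcal J$ be a family of disjoint nodes. A cover $(K,\mathcal P)$ of $\bigcup\mathcal J$ is **proper** if

- each blossom $T\in\mathcal J$ is a class, with $K_T\subseteq K$ and $\lfloor m_T/2\rfloor=\nu_T$, and
- every other class $G$ satisfies $\lfloor m_G/2\rfloor\ge|G|-1$.

It is **critical** if, in addition, every odd class of the second kind is critical over $K$.

A proper cover whose value is attained by a matching can be made critical without changing its value. Indeed, split an offending class and enlarge $K$ as in Lemma 2.3(b). The result is proper by tightness and has more classes.

**Lemma 4.1.** *Let $T=T_s$.*

(a) *The covers in (I3) are proper for the corresponding partitions into nodes. The flats $N_T$ and $K_T$ are neutral for $T$.*

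(b) *Let $(K,\mathcal P)$ be a cover from (I3) with $T\in\mathcal P$. Let $(K',\mathcal Q)$ be a cover of $T$ or of $T-y_s$ over $K_T$, of value at most $\nu_T$. Then $(K+K',(\mathcal P\setminus\{T\})\cup\mathcal Q)$ has value $\nu$.*

(c) *The family $\mathcal J_T$ has a proper cover over $N_T$ of value $\nu_T$.*

*Proof.* (a) Suppose that $T$ is a class of such a cover. Lemma 2.2(c), applied to $M_s$, gives $K\subseteq N_T$ and $r(T\mid K)=r(T\mid N_T)=2\nu_T+1$. Hence $K_T\subseteq K$. A class $G\subseteq M_0$ satisfies $2|G|\le m_G+1$ by Lemma 2.2 applied to $M_0$.

(b) Since $r(K'\mid K)\le r(K'\mid K_T)$, the value is at most $\nu$. The covered set contains $M_0$, so equality holds.

(c) Take the cover $(K,\mathcal P)$ of $S_{s-1}$ from (I3). Put $M'=M_s\setminus T$ and $\eta_P=\eta_K(P\cap M')$. Then $r(K\mid N_T)=r(K)-\eta_K(M')\le r(K)-\sum_P\eta_P$, and
$$\lfloor r(P\cap T\mid K+N_T)/2\rfloor\le\lfloor m_P/2\rfloor-|P\cap M'|+\eta_P .$$
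So $K+N_T$ and the nonempty sets $P\cap T$ form a cover over $N_T$ of value at most $\nu-|M'|=\nu_T$. As $M_T$ is a matching over $N_T$, these bounds are tight. This implies that the cover is proper. ∎

By Lemma 2.1(a), every neutral flat $N$ satisfies
$$r(F\mid N)=r(F\mid K_T)\quad\text{for all flats }F\subseteq K_T+T. \tag{4.1}$$

For $\delta\in\{0,1\}$, a flat $C$ is a **test of type $\delta$** for $T$ if
$$r(K_T\mid C)=\delta\quad\text{and}\quad r(T\mid C)=2(\nu_T+\delta), \tag{4.2}$$
or if it gives the same ranks $r(X\mid C)$, $X\subseteq T$, as a flat satisfying (4.2). A **solution** of the test is a matching over $C$ of size $\nu_T+\delta$ contained in $T$.

For example, let $T$ be a factor-critical subgraph of a graph. A test of type $0$ may ask for a near-perfect matching that misses a given vertex. A test of type $1$ may ask for a matching that covers $T$ and a given neighbor.

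**Lemma 4.2.** *Every test of type $0$ gives the same ranks on $T$ as a flat $K_T+q$, where $q$ is an element of $K_T+T$ outside $K_T$.*

*Proof.* Let $C$ satisfy (4.2), and put $U=K_T+T$. For $X\subseteq T$, we have
$$r(X\mid K_T)-r(X\mid C)=r(C\mid K_T)-r(C\mid K_T+X).$$
This number is $1$ if $U[C]\subseteq K_T+X$, and $0$ otherwise. By (G), some $q\in U[C]$ avoids all the flats $K_T+X$ that do not contain $U[C]$. This $q$ has the required property. ∎

In Section 4.4 we give a procedure $\mathrm{Solve}[T,C]$ for tests $C$. It either returns a solution, or makes some blossom smaller and aborts all running subroutines. For a node $B\subseteq M_0$ we set $\mathrm{Solve}[B,C]=B$. In Sections 4.2 and 4.3, we assume that each call on a test returns a solution.

### 4.2 Searching among Partial Matchings

The search exchanges lines between nodes. When it reaches a blossom, it also lists the matching obtained by leaving that blossom empty. The choice of a matching inside the blossom is thereby postponed.

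> **Algorithm 1:** $\mathrm{Search}[\mathcal J,C,X_0,A]$
>
> **Input:** A family $\mathcal J$ of disjoint nodes, a flat $C$, a matching $X_0\subseteq\bigcup\mathcal J$ over $C$, and a set $A$. Either $A=\emptyset$, or $A=\{y\}$ for a line $y\notin\bigcup\mathcal J$ with $y\not\subseteq C+X_0$.
>
> 1. Start a list $\mathcal L$ with $X_0$, and set $R\gets\emptyset$.
> 2. If $A=\{y\}$ and $X+y$ is a matching over $C$ for some $X\in\mathcal L$, halt with the **hit** $X$.
> 3. Look for a node $B\in\mathcal J$ disjoint from $R$ such that $B\not\subseteq C+A+X$ for some $X\in\mathcal L$. If there is none, halt. Otherwise let $X$ be the first such member of $\mathcal L$ for this $B$, and set $R\gets R\cup B$.
> 4. If $B$ is a blossom, append $X\setminus B$ to $\mathcal L$.
> 5. For each $g\in X\setminus B$ with $r(B\mid C+(X-g))\ge2$, put $Y=(X\setminus B)-g$ and append $Y\cup\mathrm{Solve}[B,C+Y]$ to $\mathcal L$. Go to Step 2.

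We call the pair $(X,B)$ chosen in Step 3 a **move**. The sets appended in Steps 4 and 5 are its **successors**, and the lines $g$ in Step 5 are **exchanged**.

Each $X\in\mathcal L$ is the end of a sequence $X_0,X_1,\dots,X_\ell=X$ in which $X_{a+1}$ is a successor of a move $(X_a,B_a)$. The next procedure refills the blossoms left empty along this sequence, in reverse order.

> **Algorithm 2:** $\mathrm{Complete}[X,Y,C^*]$
>
> **Input:** A member $X$ of $\mathcal L$ and a matching $Y$ over a flat $C^*$.
>
> For $a=\ell-1,\dots,0$, if $|X_{a+1}|<|X_a|$, set $Y\gets Y\cup\mathrm{Solve}[B_a,C^*+Y]$. Return $Y$.

### 4.3 Correctness of the Search

Throughout this subsection, assume that $\mathcal J$ has a critical cover $(K,\mathcal P)$ over $C$ of value $|X_0|$. Let $P_B$ denote the class containing a node $B$.

**Lemma 4.3.** *Every member of $\mathcal L$ is a full matching over $C$. Every move $(X,B)$ has the following properties.*

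(a) *The class $P_B$ is odd and $P_B\subseteq X\cup B$. Moreover, $K\subseteq C+(X\setminus P_B)$ and $r(P_B\mid C+(X\setminus P_B))=m_{P_B}$.*

(b) *We have $r(B\mid C+X)=1$ and $r(A\mid C+X+B)=|A|$. The sets $(X\cup B)\cap P$, $P\in\mathcal P$, are independent over $K$.*

(c) *If $B$ is a blossom, each call in Step 5 is on a test of type $1$. For any node $B$, the successor $X'$ obtained by exchanging $g$ satisfies $|X'|=|X|$ and $C+X'+g=C+X+B$.*

*Proof.* We argue by induction over the moves. We also show that each $X\in\mathcal L$ satisfies $|X\cap P|\ge\lfloor m_P/2\rfloor$ for every class $P$ other than the blossoms already in $R$. For $X_0$, this and fullness follow from Lemma 2.2.

Consider a move $(X,B)$. Lemma 2.2(c) applies to $P_B$. If $P_B$ is not a blossom, then $m_{P_B}=2|P_B|-1$, so $B$ consists of its only line outside $X$. This proves (a). Together with Lemma 2.2(a), it also gives $r(B\mid C+X)=1$ and the independence in (b).

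If $A=\{y\}$, then $r(y\mid C+X)=1$ by induction and because there has been no hit. Since $B\not\subseteq C+y+X$, we get $y\not\subseteq C+X+B$. This completes (b).

Suppose that $g$ is exchanged. If $g$ were in an unsaturated class other than $P_B$, then $K\subseteq C+(X-g)$, and so $r(B\mid C+(X-g))\le1$. Hence $g$ lies in $P_B$ or in a saturated class.

If $B$ is a blossom, then $r(K_B\mid C+Y)\le r(K\mid C+Y)\le1$ by Lemma 2.2(b). On the other hand,
$$2\nu_B+2\le r(B\mid C+Y)\le2\nu_B+1+r(K_B\mid C+Y).$$
So $C+Y$ is a test of type $1$. For either kind of node, $X'$ is a matching over $C$ of size $|X|$, and $C+X'=C+Y+B$. This proves (c).

The exchange either preserves all the numbers $|X\cap P|$, or makes $P_B$ saturated in place of the class of $g$. Step 4 removes only lines of an unsaturated blossom in $R$. Hence all successors satisfy the induction hypothesis. ∎

The next lemma extracts a dual solution from a search without a hit. For later use, it allows a flat $C_0$ smaller than $C$.

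**Lemma 4.4.** *Suppose that the search halts in Step 3. Put $Z=\bigcup\mathcal J\setminus R$ and $W=\bigcap_{X\in\mathcal L}(C+X)$. Let $C_0\subseteq C$ be a flat with $r(B\mid C_0+X)=1$ for every move $(X,B)$. Then $R$ is the union of a set $\mathcal P_R$ of odd classes, and the flat*
$$K_R=C_0+\sum_{P\in\mathcal P_R}K[P]$$
*has the following properties.*

(a) *$K_R\subseteq C_0+(X_0\cap R)$, and the cover $(K_R,\mathcal P_R)$ has value $|X_0\cap R|$ over $C_0$.*

(b) *$W\subseteq K+(X_0\cap Z)$ and $r(W\mid K_R+C)\le2|X_0\cap Z|$.*

(c) *$r(Z\cup A\mid W)\le|A|$.*

*In particular, if $C_0=C$ and $A=\{y\}$, then $(K_R,\mathcal P_R\cup\{Z+y\})$ has value $|X_0|$ over $C$.*

*Proof.* Let $X'$ be a successor obtained by exchanging $g$. By Lemma 4.3, we have $r(g\mid C+X')=1$ and $r(A\mid C+X'+g)=|A|$. As there is no hit, $r(A\mid C+X')=|A|$ too, so $g\not\subseteq C+A+X'$. Hence every exchanged line lies in $R$, and all members of $\mathcal L$ agree on $Z$.

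Suppose that $(X,B)$ is a move and $P_B$ is not a blossom. Then $P_B$ is critical over $C+(X\setminus P_B)$ by Lemma 2.3(a), so every line of $P_B\setminus B$ is exchanged. Thus $R$ is the union of the classes $P_B$ of the moves.

(a) Fix a move $(X,B)$ and write $P=P_B$. By Lemma 4.3(a) and Lemma 2.1(c),
$$K[P]=(C+(X\setminus P))[P].$$
A line $g\in X\cap Z$ is not exchanged, so $P$ has rank $m_P$ over $C+((X\setminus P)-g)$. This flat therefore contains $K[P]$. Since $X$ is a matching over $C$, intersecting over all such $g$ gives $K[P]\subseteq C+Y'$, where $Y'=(X\cap R)\setminus P$. Thus $r(P\mid C+Y')=m_P$.

The set $X\cup B$ has the same rank over $C_0$ as over $C$, so Lemma 2.1(a) gives $r(P\mid C_0+Y')=m_P$. Writing $V=(X\cup B)\cap R$, we conclude that
$$K[P]\subseteq C_0+(X\cap R)\quad\text{and}\quad r(V\mid C_0)=2|X\cap R|+1. \tag{4.3}$$

Let $X'$ be $X$ or a successor of this move. The set $V$ has rank $2|X|+1-2|X'|$ over both $C_0+(X'\cap R)$ and $C+X'$. The latter flat contains $K$, so Lemma 2.1(b) gives
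$$K\cap(C_0+V)=K\cap(C_0+(X'\cap R)).$$
It follows that the flat $\Phi=K\cap(C_0+(X\cap R))$ is the same for all $X\in\mathcal L$. By (4.3), it contains $K_R$.

Let $h$ be the number of classes in $\mathcal P_R$ saturated by $X_0$. By Lemma 2.2(a),
$$r(K_R\mid C_0)\le r(\Phi\mid C_0)\le r(X_0\cap R\mid C_0)-r(X_0\cap R\mid K)=h .$$
Also $r(P\mid K_R)=m_P$ for $P\in\mathcal P_R$. So the value is at most $|X_0\cap R|$, and tightness gives (a).

(b) For $X\in\mathcal L$, consider the support of $W$ with respect to the sets $X\cap P$, which are independent over $K$. For a move $(X,B)$, both $X$ and its successors are subsets of $X\cup B$. By Lemma 4.3(b), they all give the same support. Hence the support does not depend on $X\in\mathcal L$.

For each move we have $W\subseteq C+(X\setminus P_B)$. This follows from Step 4 if $B$ is a blossom, and from criticality otherwise. So the support avoids $\mathcal P_R$, and $W\subseteq K+(X_0\cap Z)$.

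Lemma 2.2, applied to the cover $(K_R+C,\mathcal P_R)$ over $C$, gives $r(K_R\mid C)\ge h$. Therefore $r(K\mid K_R+C)\le k-h$. Since $r(X_0\cap Z\mid K)=2|X_0\cap Z|-(k-h)$, the rank bound follows.

(c) The set $Z\cup A$ has rank $|A|$ over $C+X$ for each $X\in\mathcal L$, and over $C+X+B$ for each move. By Lemma 2.1(c), the flat $(C+X)[Z\cup A]$ is the same for all $X\in\mathcal L$. It is therefore contained in $W$. ∎

**Lemma 4.5.** *In the notation of Algorithm 2, put $H_a=C+A+X_a+B_a$ for $a<\ell$, and $H_\ell=C^*+Y$ for the input $Y$. Suppose that*
$$C+A+X\subseteq H_\ell,\qquad r(H_\ell\mid C)=2|X|+1+|A|,$$
*and that $H_\ell\subseteq H_{\ell-1}$ if $\ell>0$. Then each call in $\mathrm{Complete}[X,Y,C^*]$ is on a test of type $0$, and the output is a matching over $C^*$ of size $|Y|+|X_0|-|X|$.*

*The hypotheses hold when $X$ is a hit, $Y=X+y$ and $C^*=C$.*

*Proof.* By Lemma 4.3(b), we have $r(H_a\mid C)=2|X_a|+1+|A|$ for all $a$. For $a+1<\ell$, the choice of the first member in Step 3 gives $B_{a+1}\subseteq C+A+X_a$. Hence $H_\ell\subseteq\dots\subseteq H_0$.

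We claim that $C^*+Y=H_a$ after round $a$. If $|X_{a+1}|=|X_a|$, then $H_a=H_{a+1}$. Otherwise $X_{a+1}=X_a\setminus B_a$, so
$$H_a=H_{a+1}+B_a\quad\text{and}\quad r(B_a\mid H_{a+1})=2\nu_{B_a}.$$
Also $K_{B_a}\subseteq K\subseteq C+X_{a+1}\subseteq H_{a+1}$. Thus $H_{a+1}$ is a test of type $0$, and a solution extends it to $H_a$. This proves the claim and the size of the output. The last assertion is immediate. ∎

### 4.4 Solving a Test

To solve a test for $T=T_s$, we first try to avoid $y_s$ and then try to use it. If both attempts fail, we make $T$ smaller. Every solution returned is stored with its blossom.

> **Algorithm 3:** $\mathrm{Solve}[T,C]$
>
> **Input:** A blossom $T=T_s$ and a test $C$, whose type $\delta$ is known to the caller.
>
> 1. If a matching stored with $T$ is a solution, return it.
> 2. Run $\mathrm{Search}[\mathcal J_T,N_T,M_T,\emptyset]$.
> 3. If $\delta=0$ and some $X\in\mathcal L$ is a matching over $C$, take the first such $X$ and return $\mathrm{Complete}[X,X,C]$.
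> 4. If $\delta=1$ and some move $(X,B)$ has $r(B\mid C+X)\ge2$, put $Y=(X\setminus B)\cup\mathrm{Solve}[B,C+(X\setminus B)]$ and return $\mathrm{Complete}[X,Y,C]$.
> 5. Take a matching $X_0\subseteq M_T$ over $C$ of size $\nu_T+\delta-1$, and run $\mathrm{Search}[\mathcal J_T,C,X_0,\{y_s\}]$. If it has a hit $X$, return $\mathrm{Complete}[X,X+y_s,C]$.
> 6. Let $R'$ be the final set $R$ of the second search. Replace $T_s$ by $T\setminus R'$, discard its stored matchings, and abort all running subroutines.

**Lemma 4.6.** *If $C$ is a test for $T$, then all recursive calls on blossoms are on tests. The procedure either returns a solution, or aborts after replacing one blossom by a proper subset. The invariants are preserved.*

*Proof.* We use induction on $s$, so we may assume that no recursive call aborts. The procedure depends on $C$ only through the ranks $r(X\mid C)$ for $X\subseteq T$. So does the question of whether a flat $C+Y$ with $Y\subseteq T$ is a test for a blossom in $\mathcal J_T$. We may therefore assume (4.2), and by Lemma 4.2 we may take $C=K_T+q$ if $\delta=0$.

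Put $N=K_T$ if $\delta=0$, and $N=C+K_T$ if $\delta=1$. In both cases $N$ is neutral.

*The first search.* By Lemma 4.1(c), the results of Section 4.3 apply to Step 2. Let $R$ and $Z$ refer to this search. By (4.1), we may apply Lemma 4.4 with $C_0=K_T$; denote the resulting flat $K_R$ by $K^*$. Then $K^*\subseteq K_T+T$, and
$$r(Z\mid K^*)=r(Z\mid K^*+N_T)\le2|M_T\cap Z| .$$

We claim that $Z\subseteq M_0\cap M_T$. Suppose that $Z\neq\emptyset$, and insert $(K^*,\mathcal P_R\cup\{Z\})$ into the cover of $S_s$ as in Lemma 4.1(b). We obtain a cover of $S_{s-1}$ of value $\nu$ in which, by tightness, $m_Z=2|M_T\cap Z|$. By (I2) and Lemma 2.2(c), every class containing some $y_j$ is odd. Hence $Z\subseteq M_0$. Lemma 2.2, applied to $M_0$, now gives $|Z|=|M_T\cap Z|$, proving the claim.

Let $\mathcal P^*$ consist of $\mathcal P_R$ and the singletons of $Z$. Then $(K^*,\mathcal P^*)$ has value $\nu_T$ over $K_T$, and these singletons are even by tightness. Passing from $K$ to $K_R$ in Lemma 4.4 preserves $m_P$ and $K[P]$ for $P\in\mathcal P_R$, and $K[B]=K_B$ for an odd blossom $B$. Together with Lemma 2.3(a), this shows that $(K^*,\mathcal P^*)$ is a critical cover of $\mathcal J_T$.

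By (4.1) and Lemma 2.3(a), the cover $(K^*+N,\mathcal P^*)$ over $N$ is critical and has the same value. Also by (4.1), the first search is a valid run of Algorithm 1 over $N$. We now view it as such.

*The case $\delta=0$.* If Step 3 applies, then $X$ is the first member of $\mathcal L$ with $q\notin K_T+X$. The flat $H_\ell=K_T+q+X$ satisfies the hypotheses of Lemma 4.5, so a solution is returned.

Otherwise $q\in K^*+Z$ by Lemma 4.4(b). Also $\eta_C(M_T)=1$, so the matching $X_0$ in Step 5 exists. We construct a cover over $C$ as follows.

- If $q\in K^*$, take $(K^*,\mathcal P^*)$.
- If $q\notin K^*$, take $(K^*+q,\mathcal P_R\cup\{Z\})$. Here $r(Z\mid K^*+q)=2|Z|-1$.

In both cases the value is at most $\nu_T-1=|X_0|$, and the cover is proper by tightness. Make it critical.

*The case $\delta=1$.* Suppose that Step 4 applies. If $B$ is a blossom, then $K_B\subseteq N+(X\setminus B)$, while $r(N\mid C)=1$ and $r(B\mid C+(X\setminus B))\ge2\nu_B+2$. So the call is on a test of type $1$. Comparing ranks gives $C+Y=N+X+B$. This flat satisfies the hypotheses of Lemma 4.5, because $X$ was the first member of $\mathcal L$ available for $B$. Hence a solution is returned.

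Otherwise Lemma 4.4 applies with $C_0=C$. Put
$$K^1=C+\sum_{P\in\mathcal P_R}K^*[P].$$
As above, $(K^1,\mathcal P^*)$ is a critical cover over $C$ of value $\nu_T$. Its odd classes are those in $\mathcal P_R$, and $K^1[P]=K^*[P]$ for each of them. In Step 5 we have $X_0=M_T$.

*The second search.* In both cases $\mathcal J_T$ now has a critical cover over $C$ of value $|X_0|$. Moreover, $C+X_0\subseteq N+M_T$, and the latter flat does not contain $y_s$ by (I2) and (4.1). So Section 4.3 applies to Step 5, and a hit yields a solution by Lemma 4.5.

Suppose that there is no hit. Since $r(T\mid C)=2|X_0|+2$, some node is not contained in $C+X_0+y_s$. Hence $R'\ne\emptyset$. Lemma 4.4 gives a cover $(K^2,\mathcal Q)$ of $T$ over $C$ of value $|X_0|$, whose classes include $T\setminus R'$ and each blossom of $\mathcal J_T$ inside $R'$. We convert it into a cover over $K_T$ of value at most $\nu_T$.

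If $\delta=0$, then $(K^2,\mathcal Q)$ itself has value $|X_0|+1=\nu_T$ over $K_T$. If $\delta=1$, then $K^2=C+\sum_{P\in\mathcal P_{R'}}K^*[P]$, and we put
$$K^\circ=K_T+\sum_{P\in\mathcal P_{R'}}K^*[P]\subseteq K_T+T .$$
As $K^\circ+N=K^2+N$, the cover $(K^\circ+N,\mathcal Q)$ has value at most $\nu_T$ over $N$. By (4.1), the cover $(K^\circ,\mathcal Q)$ has the same value over $K_T$.

Lemma 4.1(b) now restores (I3) at every index at which $T$ was a maximal blossom. At the other indices the maximal blossoms do not change. Invariants (I1) and (I2) remain valid because $R'$ is a union of nodes of $\mathcal J_T$. ∎

The following bound keeps the recursion polynomial.

**Lemma 4.7.** *As long as a blossom $T$ is unchanged, at most $2\nu+1$ matchings are stored with it.*

*Proof.* Fix a type. Let $Y_1,Y_2,\dots$ be the matchings stored for tests $C_1,C_2,\dots$ of that type. By Step 1, the set $Y_a$ is not a matching over $C_b$ for $a<b$.

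For type $0$, we may take $C_b=K_T+q_b$ as in Lemma 4.2. Then $q_b$ lies in $K_T+Y_a$ for all $a<b$, but not in $K_T+Y_b$. The successive intersections of the flats $K_T+Y_a$ therefore decrease strictly between $K_T+T$ and $K_T$. So there are at most $2\nu_T+1$ matchings of this type.

For type $1$, we may assume (4.2). Each $Y_a$ has rank $2\nu_T+1$ over every neutral flat, in particular over $K_T$ and over $C_b+K_T$. For $a<b$ it also has this rank over $C_b$, so $K_T[Y_a]\subseteq C_b$ by Lemma 2.1(c). On the other hand, $K_T[Y_b]\not\subseteq C_b$ because $r(Y_b\mid C_b)=2\nu_T+2$. The successive joins of the flats $K_T[Y_a]$ therefore increase strictly. So there are at most $r(K_T)\le2(\nu-\nu_T)$ matchings of this type. ∎

### 4.5 Matroid Matching Algorithm

For a line $y$, property (G) gives an element $p_y\in y$ such that a set $X\subseteq E$ spans $p_y$ only if it spans $y$. For $X\subseteq E-y$ we then have
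$$\eta_{p_y}(X)=\max\{\eta(X),\ \eta(X+y)-1\}. \tag{4.4}$$

> **Algorithm 4:** $\mathrm{Augment}[M_0]$
>
> Start with $t=0$. After any abort, resume at Step 1 with the modified blossoms.
>
> 1. Run $\mathrm{Search}[\mathcal J_t,0,M_0,\emptyset]$. If every member of $\mathcal L$ spans $E\setminus S_t$, report that $M_0$ is maximum.
> 2. Choose $y\in E\setminus S_t$ that is not spanned by some member of $\mathcal L$, and let $X$ be the first such member. Put $M=\mathrm{Complete}[X,X,p_y]$.
> 3. Run $\mathrm{Search}[\mathcal J_t,0,M,\{y\}]$. If it has a hit $X$, return $\mathrm{Complete}[X,X+y,0]$.
> 4. Set $y_{t+1}=y$, $M_{t+1}=M$ and $T_{t+1}=(S_t\setminus R)+y$, with $R$ from Step 3. Increase $t$ and go to Step 1.

*Proof of Theorem 1.1.* By Lemma 4.1(a), the results of Section 4.3 apply to both searches.

If the algorithm stops in Step 1, then $E\setminus R\subseteq W$. By Lemma 4.4, the flat $K_R$, the classes in $\mathcal P_R$ and the set $E\setminus R$ form a cover of $E$ of value at most $\nu$. So $M_0$ is maximum.

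In Step 2, the flat $H_\ell=p_y+X$ satisfies the hypotheses of Lemma 4.5. Thus $M$ is a matching over $p_y$ of size $\nu$, and it does not span $y$. A hit in Step 3 yields a matching of size $\nu+1$. Otherwise Step 4 preserves (I1) and (I2), and Lemma 4.4 gives (I3) for $t+1$. Aborts preserve the invariants by Lemma 4.6.

We next bound the running time. At most $n$ blossoms are created, and each is made smaller fewer than $n$ times. So there are at most $n^2$ aborts and at most $n^2$ versions of blossoms. A call of $\mathrm{Solve}$ on a blossom that passes Step 1 either stores a new matching or is aborted, and each abort ends at most $n$ such calls. By Lemma 4.7, there are $O(n^3)$ such calls in total. Each runs at most two searches, and each search has at most $n$ moves and $|\mathcal L|=O(n^2)$. The total number of operations and rank comparisons is therefore polynomial.

It remains to implement these comparisons. Every flat $C$ passed to a subroutine is spanned by a known matching $Y$, or by a single element $p_y$ and a known matching $Y$ over $p_y$. In both cases $Y$ is disjoint from the nodes under consideration. Thus $\eta_C(X)$ equals $\eta(X\cup Y)$ or $\eta_{p_y}(X\cup Y)$. By (4.4), two calls to $\mathrm{Null}_3$ decide whether $\eta_C(X)\le j$ for any $j\le2$.

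The algorithms ask only whether a set is a matching over $C$, and whether $r(B\mid C+X)\ge h$, where $X$ is a matching over $C$, $B$ is a set of lines, and $h\in\{1,2\}$. In particular, the condition $B\not\subseteq C+y+X$ of Algorithm 1 is equivalent to $r(B+y\mid C+X)\ge2$. Now $r(B\mid C+X)\ge h$ holds if and only if some $B'\subseteq B\setminus X$ with $|B'|\le h$ satisfies
$$\eta_C(X\cup B')\le2|B'|-h .$$
The right-hand side is at most $2$, so each comparison takes $O(n^2)$ calls to $\mathrm{Null}_3$.

Starting from the empty matching, at most $n+1$ calls of $\mathrm{Augment}$ find a maximum matching. ∎

## 5 Matroid Matching under Membership Oracle

As in the lower bounds of [8, 12], we hide one large matching among exponentially many candidates. The instances here are graphic, so Theorem 1.1 solves them once $\mathrm{Null}_3$ is available.

*Proof of Theorem 1.3.* Let $n=2k$. Take a path $w_0w_1\cdots w_k$ and a vertex $v$ adjacent to every $w_j$. Add a path from $v$ to $w_0$ with new inner vertices and edges $a_1,\dots,a_k$. For $\sigma\in\{0,1\}^k$, define lines in the graphic matroid by
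$$e_{j,b}=\begin{cases}\{a_j,\ w_{j-1}w_j\}&\text{if }b=\sigma_j,\\ \{a_j,\ w_{j-1}v\}&\text{if }b\ne\sigma_j,\end{cases}\qquad j=1,\dots,k,\quad b\in\{0,1\}.$$
The lines $e_{j,0}$ and $e_{j,1}$ share $a_j$, so no matching contains both. Let $X$ contain at most one line for each $j$.

Suppose first that $|X|<k$. Some $a_j$ is missing, so no edge of the added path lies on a cycle formed by $X$. Orient the other edge of each $e_{j,b}\in X$ away from $w_{j-1}$. This orientation is acyclic and all outdegrees are at most one, so the edges form a forest. Hence $X$ is a matching, whatever $\sigma$ is.

Now suppose that $|X|=k$. If $X=\{e_{j,\sigma_j}\mid j=1,\dots,k\}$, its edges form a path, and $X$ is a matching. Otherwise let $j$ be the first index at which $X$ differs from this set. The added path and $w_0w_1\cdots w_{j-1}v$ form a cycle, so $X$ is not a matching.

Thus the maximum matching is unique, and a query either has a fixed answer or checks a single guess for $\sigma$. For uniformly random $\sigma$, an algorithm with $Q$ queries succeeds with probability at most $(Q+1)/2^k$. Success probability $1/2$ therefore requires $Q\ge2^{k-1}-1$. ∎

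## 6 Concluding Remarks

We have shown that nullities up to three suffice to find a maximum-cardinality matching in a linear or algebraic 2-polymatroid (Theorem 1.1), while membership queries alone do not (Theorem 1.3). The lower bound concerns exact optimization. The local search of Lee, Sviridenko and Vondrák [10] gives an approximation scheme that uses only membership queries.

Our algorithm needs the value three only in (4.4). For rank sums, $\mathrm{Null}_1$ already answers the queries listed in [2], because adding one element to a matching creates nullity at most two.

**Question 6.1.** *Does Theorem 1.1 remain true with $\mathrm{Null}_1$ or $\mathrm{Null}_2$?*

Theorem 1.1 does not contain the rank sum theorem of [2], which allows arbitrary matroids and arbitrary weights.

**Question 6.2.** *Is there a constant $d$ such that a maximum-weight matching in a linear or algebraic 2-polymatroid can be found in polynomial time with $\mathrm{Null}_d$?*
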